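# AN OPTIMAL O(m log(2n/m)) ALGORITHM FOR LP KNAPSACKS WITH GUB CONSTRAINTS AND PRESORTED UNDOMINATED VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic search method is developed for the linear programming (LP) knapsack problem with $n$ variables and $m$ generalized upper bound (GUB) sets. Once the undominated variables of each set are stored in sorted order, the method solves the problem in $O(m\log(2n/m))$ time. For this phase Glover and Klingman obtained $O(n\log m)$, and the best previous bound known to us is $O(m\log^2(2n/m))$. The new bound is optimal for this input representation, even for randomized algorithms. From an advanced start the time is $O(m+\sum_k\log(1+\Delta_k))$, where $\Delta_k$ is the number of positions between the starting and final variables of set $k$. A version needing no sorting recovers the $O(n)$ bound of Dyer and Zemel and extends it to sequences of related problems.

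## 1. INTRODUCTION

LP/GUB knapsacks are the usual relaxations of multiple choice knapsack problems. In branch and bound they are solved many times over, with most GUB sets unchanged from one solution to the next [16]. It is therefore important to know how much work remains after the individual sets have been prepared.

The bound $O(n\log n)+O(n\log m)$ of Glover and Klingman [7] separates these two costs. The first term covers initialization, which reduces each set to a sorted chain of undominated variables. The second covers the dual simplex pivots, and is the term in which they improved on Witzgall. Zemel [17] reduced the second phase to $O(n)$. Dyer [4] and Zemel [18] then solved the whole problem in $O(n)$ time, which cannot be improved for a single problem with unprepared data. With the chains available, however, there is no need to read every variable, and Dudziński and Walukiewicz [3] obtained $O(m\log^2(2n/m))$. We know of no better general bound for the second phase.

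Sharper results exist when the knapsack coefficients in all chains have the same constant spacing. The problem is then one of selection from $m$ sorted lists. Frederickson and Johnson [6] solve it in $O(m\log(2n/m))$ time, and Kaplan, Kozma, Zamir and Zwick [9] give an output-sensitive bound. Their methods infer the weight of a block of elements from its length, which is impossible for general coefficients. Weighted selection from sorted lists takes $\Omega(n)$ time if only individual weights are supplied [8]. The knapsack coefficients, however, supply their partial sums.

In this paper we determine the complexity of the second phase for arbitrary real coefficients. We show that solving the problem costs, up to a constant factor, no more than being told the optimal multiplier and looking it up in each set. This holds for a broad class of lookup procedures (Theorem 2). Binary search gives the bound $O(m\log(2n/m))$, and search from a given start gives bounds logarithmic in the number of pivots per set (Theorem 3). Theorem 4 supplies a lower bound matching the first of these.

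Several ideas are borrowed. Resolving the median of a collection of pending comparisons comes from Megiddo [14], and making moves that may later be revoked comes from Kirkpatrick and Snoeyink [12]. We use Frederickson's heap selection theorem [5], which was applied to sorted lists in [9]. The new element is a two-sided test whose cost can always be charged to moves that prove correct.

## 2. PROBLEM NOTATION

We consider the problem

$$\text{Minimize}\quad \sum_{j\in N}c_jx_j \tag{1}$$

$$\text{subject to}\quad \sum_{j\in N}a_jx_j=a_0, \tag{2}$$

$$\sum_{j\in J_k}x_j=1,\quad k\in M=\{1,\dots,m\}, \tag{3}$$

$$x_j\ge0,\quad j\in N=\{1,\dots,n\}. \tag{4}$$

The sets $J_k$ are nonempty and disjoint, with sizes $n_k$ and union $J\subseteq N$. As in [7], the coefficients are arbitrary except that $a_j\ne0$ for $j\in N-J$. Arithmetic operations, comparisons and index operations take unit time, and logarithms are to base 2. A solution is reported by listing its positive variables.

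The *chain* of $J_k$ is the lower convex hull of the points $(a_j,c_j)$, $j\in J_k$. Its vertices $(a_{k,i},c_{k,i})$, $i=1,\dots,\nu_k$, are numbered by increasing abscissa, and each represents one undominated variable. The edge $e$ from vertex $i$ to vertex $i+1$ has *width* $w(e)=a_{k,i+1}-a_{k,i}>0$ and slope $\theta(e)$. Slopes increase strictly along a chain. We identify $e$ with the key $(\theta(e),k)$ and order keys lexicographically, so that the set $E$ of all edges is totally ordered.

A *cut* is an initial segment $X$ of $E$. We write $[e]$ for the cut $\{f\in E:f\le e\}$. A cut *selects* in chain $k$ the vertex $i_k(X)$, equal to one plus the number of edges of that chain in $X$. For $S\subseteq M$ put

$$A_S(X)=\sum_{k\in S}a_{k,i_k(X)},\qquad A=A_M.$$

Each $A_S$ is nondecreasing in $X$.

The variables outside $J$ enter only through

$$\theta^-=\max\{c_j/a_j:j\in N-J,\ a_j<0\},\qquad \theta^+=\min\{c_j/a_j:j\in N-J,\ a_j>0\},$$

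with $\theta^-=-\infty$ or $\theta^+=+\infty$ when the corresponding set is empty. Finding these ratios, and variables attaining them, is part of initialization. If $\theta^->\theta^+$ the problem is unbounded, so we assume $\theta^-\le\theta^+$.

Introduce the keys $L_0=(\theta^-,0)$ and $U_0=(\theta^+,m+1)$. The *optimal cut* $X^*$ contains all edges below $L_0$, contains none above $U_0$, and satisfies

$$e\in X^*\iff A([e])\le a_0\qquad (L_0<e<U_0). \tag{5}$$

The following is the familiar greedy characterization of the optimum.

**Remark 1.** Given the vertices selected by $X^*$, the value $A(X^*)$, and the first edge outside $X^*$ (if any), constant further work yields an optimal solution or establishes infeasibility.

**Proof.** Call a finite $\theta\in[\theta^-,\theta^+]$ admissible if it is at least every slope in $X^*$ and at most every other slope. An admissible value exists, because slopes in $X^*$ are at most $\theta^+$ and the others are at least $\theta^-$. For such a value the selected vertices minimize $c_j-\theta a_j$ in their sets, and $c_j-\theta a_j\ge0$ on $N-J$. A feasible solution is thus optimal if it uses only minimizers in the GUB sets and variables of zero reduced cost in $N-J$.

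Set the selected variables to 1, and let $\rho=a_0-A(X^*)$. If $\rho=0$ we are finished.

*Case 1: $\rho>0$.* If the first edge $e$ outside $X^*$ exists and is below $U_0$, then $\rho<w(e)$ by (5). Transfer $\rho/w(e)$ from its left endpoint to its right endpoint, and take $\theta=\theta(e)$. Otherwise, if $\theta^+$ is finite, give a variable $x_j$ attaining it the value $\rho/a_j$, and take $\theta=\theta^+$. In the remaining case $X^*=E$, and the left side of (2) cannot reach $a_0$.

*Case 2: $\rho<0$.* By (5), $X^*$ consists of the edges below $L_0$. If $\theta^-$ is finite, give a variable $x_j$ attaining it the value $\rho/a_j$, and take $\theta=\theta^-$. Otherwise $X^*$ is empty, and the left side of (2) always exceeds $a_0$. ∎

## 3. PROPERTIES OF PRICING TREES

We first describe the procedures for looking up a known cut. A *pricing tree* is a finite rooted tree in which each node $v$ is associated with a set $S_v\subseteq M$, the root with $M$. The sets $S_v$ need not be stored. Write $A_v$ for $A_{S_v}$. Every cut reaches the root and proceeds according to three types of node.

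- A *test node* supplies an edge $e_v$ and the number $A_v([e_v])$. It has two children, both associated with $S_v$. A cut $X$ goes to the right child if $e_v\in X$, and to the left child otherwise.
- A *split node* has one or two children, whose sets partition $S_v$. A cut goes to all of them.
- A *leaf* supplies a number that equals $A_v(X)$ for every cut $X$ reaching it.

Let $T(X)$ be the set of nodes reached by $X$. We assume that stepping from a node to a child, and obtaining the child's data, takes constant time. The tree may be generated as it is visited.

Our method maintains keys $L$ and $U$ with $L_0\le L<U\le U_0$. Call a cut *bracketed* if it contains every edge $e\le L$ and no edge $e\ge U$. The cut $X^*$ will always be bracketed.

To *advance* is to descend through the tree as far as the bracket determines the way:

- at a split node, continue to all children;
- at a test node, go right if $e_v\le L$ and left if $e_v\ge U$;
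- at a leaf, add its number to a running total $\sigma$.

The nodes so processed are *retired*. The descent halts at a set $F$ of test nodes with $L<e_v<U$, called the *frontier*. When the bracket shrinks, advancing resumes from $F$. Every bracketed cut $X$ reaches all retired and frontier nodes, and therefore

$$A(X)=\sigma+\sum_{v\in F}A_v(X). \tag{6}$$

Evaluating (6) exactly may require a long descent that is of no later use. The following test can stop much sooner.

**Test$(s,t)$,** for edges $L<s\le t<U$. Descend from $F$, continuing to all children at split nodes. At a test node go right if $e_v<s$, go left if $e_v>t$, and stop if $s\le e_v\le t$. Stop also at leaves. Let $Z$ be $\sigma$ plus the numbers supplied by the stopping nodes. Report "$s\in X^*$" if $Z\le a_0$, and "$t\notin X^*$" otherwise.

**Theorem 1.** The report of Test$(s,t)$ is correct.

**Proof.** The cuts $[s]$ and $[t]$ are bracketed, and both make every turn of the descent. For either cut, (6) therefore remains true with $F$ replaced by the set of stopping nodes. At a stopping leaf the number supplied equals both $A_v([s])$ and $A_v([t])$. At a stopping test node, monotonicity gives

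$$A_v([s])\le A_v([e_v])\le A_v([t]).$$

Summing yields $A([s])\le Z\le A([t])$, and the result follows from (5). ∎

The stopping nodes are evaluated at different cuts, so $Z$ need not be the value of $A$ at any cut. It remains to choose $s$ and $t$ so that the test has a prescribed cost.

Fix an edge $p$ with $L<p<U$. Let $R$ be the forest of nodes reached by $[p]$ from $F$ downward, including $F$. For $v\in R$, consider the path from its root in $F$ to $v$, and define

- $\lambda(v)$ as the maximum of $L$ and the edges at which this path turns right;
- $\mu(v)$ as the minimum of $U$ and the edges at which it turns left.

Then $L\le\lambda(v)\le p<\mu(v)\le U$. Along each path $\lambda$ is nondecreasing and $\mu$ is nonincreasing. For $B\le|R|$, let $\lambda_B$ be the $B$th smallest of the labels $\lambda(v)$, and $\mu_B$ the $B$th largest of the labels $\mu(v)$, counting multiplicities.

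We use the following result of Frederickson [5]; a simpler proof is given in [9, Theorem 3.3].

**Remark 2.** In a binary tree whose labels increase along paths from the root, the $B$th smallest label can be found deterministically in $O(B)$ time, accessing the tree only by steps from nodes to their children.

Equal labels cause no difficulty. They may be ordered by the time at which their nodes are first generated, since a parent is generated before its children.

**Corollary 1.** Let $|F|\le B\le|R|$. In $O(B)$ time one can find $\lambda_B$ and $\mu_B$, perform Test$(\lambda_B,p)$ if $\lambda_B>L$, and perform Test$(p,\mu_B)$ if $\mu_B<U$.

**Proof.** Join the roots of $R$ by $|F|-1$ dummy nodes with label $-\infty$, and apply Remark 2 with rank $B+|F|-1$. This finds $\lambda_B$. Reversing the order finds $\mu_B$.

If $\lambda_B>L$, then $\lambda_B$ is an edge. Test$(\lambda_B,p)$ makes only turns that $[p]$ makes, and turns right only at edges below $\lambda_B$. It therefore visits only nodes of $R$ with $\lambda(v)<\lambda_B$, and there are fewer than $B$ of these. In the same way, Test$(p,\mu_B)$ visits only nodes of $R$ with $\mu(v)>\mu_B$. ∎

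## 4. SPECIALIZATION OF THE SEARCH TO THE LP/GUB KNAPSACK

We now combine the two tests. A report *decides* $p$ if it is "$p\in X^*$" or "$p\notin X^*$".

**The Two-Sided Search Method**

1. **Initialization.** Set $L=L_0$, $U=U_0$ and $\sigma=0$. Advance from the root.

2. **Choose a trial edge.** If $F$ is empty, stop. Otherwise let $p$ be a median of the edges $e_v$, $v\in F$, found in linear time [2]. Set $B=|F|$.

3. **Decide the trial edge.** The values $L$, $U$, $\sigma$ and $F$ stay fixed during this step.

   (a) Traverse $R$ until it is exhausted or $B+1$ nodes have been seen. If $|R|\le B$, perform Test$(p,p)$ and go to Step 4.

   (b) Otherwise carry out the operations of Corollary 1. If a report decides $p$, go to Step 4.

   (c) Double $B$ and return to (a).

4. **Update the bracket.** Replace $L$ by the maximum of $L$ and all edges reported in Step 3 to be in $X^*$. Replace $U$ by the minimum of $U$ and all edges reported to be outside $X^*$. Advance from $F$, and return to Step 2.

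**Theorem 2.** For every pricing tree, the method lists $T(X^*)$ in $O(|T(X^*)|)$ time.

**Proof.** By Theorem 1, $X^*$ stays bracketed. Every retired node is thus in $T(X^*)$, and all of $T(X^*)$ has been retired when the frontier is empty. Step 3 terminates because $R$ is finite and Test$(p,p)$ decides $p$. Step 1 takes time proportional to the number of nodes it retires, plus a constant.

Consider one round of Steps 2–4. Let $f$ be its initial frontier size, $r$ the number of nodes it retires, and $L',U'$ the updated bracket. It suffices to show that the round takes $O(r)$ time.

If $p\in X^*$ then $L'\ge p$, and otherwise $U'\le p$. As $p$ is a median, at least half the frontier is retired, so $f\le2r$. Every node encountered while advancing is an old frontier node or a child of a node retired in this round. Hence the advance encounters at most $f+2r\le4r$ nodes.

Suppose that some value $B$ failed to decide $p$. Then either $\lambda_B=L$, or the first test reported $\lambda_B\in X^*$. Likewise, either $\mu_B=U$, or the second test reported $\mu_B\notin X^*$. Consequently

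$$L'\ge\lambda_B,\qquad U'\le\mu_B. \tag{7}$$

*Case 1: $p\notin X^*$.* At least $B$ nodes of $R$ have $\lambda(v)\le\lambda_B$. On the path from $F$ to any of them, each right turn is at an edge $e\le\lambda_B\le L'$, and each left turn is at an edge $e>p\ge U'$. The advance makes all these turns, and so encounters all these nodes.

*Case 2: $p\in X^*$.* At least $B$ nodes of $R$ have $\mu(v)\ge\mu_B$. On the path to any of them, each left turn is at an edge $e\ge\mu_B\ge U'$, and each right turn is at an edge $e\le p\le L'$. Again the advance encounters all these nodes.

In both cases $B\le4r$. The last value of $B$ is either $f$ or twice a value that failed, so it is at most $8r$. Each pass through Step 3 takes $O(B)$ time: this follows from Corollary 1 for (b), and from the fact that Test$(p,p)$ stays inside $R$ for (a). Since $B$ doubles, the whole round takes $O(r)$ time. ∎

We next exhibit suitable pricing trees. Suppose that the vertices of each chain are stored in order in an array, and that $\theta^-$, $\theta^+$ and their variables are known. These are the *initialized data*.

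**Binary search.** Within chain $k$, a node is an interval of vertex indices. A single index $i$ is a leaf with number $a_{k,i}$. A longer interval tests its middle edge, say from $i$ to $i+1$, supplies $a_{k,i+1}$, and has the two resulting subintervals as children. Joining the $m$ trees by $m-1$ split nodes gives

$$|T(X^*)|=O\Big(\sum_k\log(1+\nu_k)\Big).$$

The leaves reached are the selected vertices. The first edge outside $X^*$ is the least edge at which $X^*$ turns left. Thus Remark 1 applies.

**Search from a given start.** Let a starting vertex $s_k$ be given in each chain. These need not form a dual feasible basis. Put

$$\Delta_k=|i_k(X^*)-s_k|,\qquad h=|\{k:\Delta_k>0\}|.$$

Within a chain we use doubling search [1]. An edge adjacent to $s_k$ is tested to find the direction. Edges at distances $1,2,4,\dots$ in that direction are then tested until the selected vertex is enclosed, and the enclosing interval is bisected. A node is described by a constant number of indices, and the path of $X^*$ has length $O(\log(2+\Delta_k))$.

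To avoid visiting unchanged sets, divide $M$ by repeated halving into a hierarchy of blocks. The *block table* records three items for each block $S$:

- the sum $\omega_S=\sum_{k\in S}a_{k,s_k}$;
- the largest edge $e'_S$ immediately preceding a starting vertex in $S$;
- the smallest edge $e''_S$ immediately following a starting vertex in $S$, with its width.

An entry is computed from those of the two sub-blocks in constant time, so the table is built in $O(m)$ time.

A cut $X$ selects all the starting vertices of $S$ exactly when

$$e'_S\in X\quad\text{and}\quad e''_S\notin X, \tag{8}$$

where a nonexistent edge imposes no condition and is not tested. To *open* $S$ means to pass through a split node to its two sub-blocks or, if $S$ is a single set, to begin its doubling search.

If $e'_S>e''_S$, no cut satisfies (8), and $S$ is opened at once. Otherwise we check (8) by two successive test nodes, whose numbers are

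$$A_S([e'_S])=\omega_S,\qquad A_S([e''_S])=\omega_S+w(e''_S).$$

A cut satisfying (8) arrives at a leaf with number $\omega_S$. Any other cut opens $S$. Starting from the block $M$, this defines a pricing tree.

The cut $X^*$ opens precisely the blocks containing a set with $\Delta_k>0$. There are at most $\min(2^d,h)$ such blocks at depth $d$, and the height of the hierarchy is $\lceil\log m\rceil$. Their total number is therefore $O(h\log(2m/h))$, which we read as zero when $h=0$. The doubling searches contribute $O(\sum_k\log(1+\Delta_k))$ further nodes.

Recomputing the opened blocks from the bottom up produces the table for the new vertices. Its root gives $A(X^*)$ and the first edge outside $X^*$, as Remark 1 requires.

Finally, $h\log(2m/h)=O(m)$, and concavity gives $\sum_k\log(1+\nu_k)\le m\log(1+n/m)$. Applying Theorem 2 to the two trees, we have proved our main result.

**Theorem 3.** Given the initialized data, the LP/GUB knapsack problem can be solved deterministically within each of the following bounds.

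(a) Without a starting solution,
$$O\Big(\sum_k\log(1+\nu_k)\Big)\le O\big(m\log(2n/m)\big).$$

(b) From arbitrary starting vertices,
$$O\Big(m+\sum_k\log(1+\Delta_k)\Big).$$

(c) From starting vertices whose block table is available,
$$O\Big(1+h\log(2m/h)+\sum_k\log(1+\Delta_k)\Big).$$
Here the solution is reported by its changes from the start, and the bound includes updating the table for the next problem.

For comparison, suppose the start is dual feasible and put $P=\sum_k\Delta_k$. Apart from ties and the last pivot, $P$ is the number of pivots made by the method of [7], which spends $O(\log m)$ time on each. For $P>0$, the bound in (c) is at most

$$O\big(h\log(2m/h)+h\log(2P/h)\big).$$

This never exceeds $O(P\log(2m))$, and for fixed $m$ it is logarithmic in $P$. When all widths are equal and all $s_k=1$, part (b) reduces to the output-sensitive selection bound of [9].

Theorem 2 also permits the chains to change, as they do when a variable is fixed at zero or released. Overmars and van Leeuwen [15] maintain the lower hull of at most $n$ planar points in a balanced search tree, at a cost of $O(\log^2n)$ per insertion or deletion. With the usual links between adjacent vertices, this tree can replace the doubling search above. After modifying a set, record any of its vertices as the start and repair the block table in $O(\log(2m))$ time. The $h$ changed sets have search paths of total length $O(h\log(2n/h))$, by concavity. This gives:

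**Corollary 2.** Suppose the chains are kept in this form, the GUB sets remain nonempty, and there are at most $n$ variables. A GUB variable can be inserted or deleted in $O(\log^2 n)$ time. After any such changes and any change in $a_0$, the problem can be reoptimized in $O(1+h\log(2n/h))$ time, where $h$ counts the sets whose selected vertex differs from the recorded start.

We can also dispense with the advance construction of the chains, following the idea of deferred data structuring [10]. We use the bridge procedure of Kirkpatrick and Seidel [11]. Given planar points and a number $t$ with $\min a_j\le t<\max a_j$, it finds in linear time the lower hull edge $V'W'$ with $a_{V'}\le t<a_{W'}$.

**Alternative Method** (for unsorted data)

1. **Initialization.** Find $\theta^-$, $\theta^+$, and the first and last vertex of each chain, in $O(n)$ total time. A node for $J_k$ is a triple $(V,W,Y)$, where $V$ and $W$ are chain vertices and $Y$ lists the points of $J_k$ with abscissas strictly between theirs. The root uses the two end vertices. A node with $V=W$ is a leaf with number $a_V$.

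2. **Building a node.** If $V\ne W$, let $t$ be a median abscissa of $Y$, or $a_V$ if $Y$ is empty. Find the bridge $V'W'$ of $Y\cup\{V,W\}$ at $t$, which is an edge of the chain. The node tests this edge and supplies $a_{W'}$. Its children have endpoints $V,V'$ and $W',W$, and each has a list of at most $|Y|/2$ points. This takes $O(1+|Y|)$ time.

3. **Solving a problem.** Join the trees of the participating sets by split nodes. Precede each node that is unbuilt at the start of this problem by a path of $|Y|$ split nodes with one child each. Run the Two-Sided Search Method, building a node when it is first accessed and keeping it thereafter.

The method cannot access an unbuilt node without first stepping through the path that precedes it. These paths are disjoint, so all building time can be charged to steps of the search. Theorem 2 therefore still gives time $O(|T(X^*)|)$, and Remark 1 applies as for binary search.

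Now consider $q$ successive problems. An inserted path belongs to $T(X^*)$ in at most one of them, because its node has been built by the end of that problem. Disregarding inserted paths, the tree for $J_k$ has height at most $\log n_k+2$. At depth $d$, the optimal cuts reach at most $\min(2^d,q)$ distinct nodes, each with $|Y|\le n_k/2^d$. Hence the inserted paths of $J_k$ contribute at most

$$\sum_{d\ge0}\min(2^d,q)\,\frac{n_k}{2^d}=O\big(n_k\log(q+1)\big)$$

nodes in all. The remaining nodes number $O(\sum_k\log(1+n_k))$ per problem.

**Corollary 3.** Starting from unsorted data, any $q\ge1$ problems, each specified online by a right side $a_0$ and a subfamily of the GUB sets, can be solved in total time

$$O\big(n\log(q+1)+qm\log(2n/m)\big).$$

For $q=1$ this is the $O(n)$ bound of [4, 18].

We conclude by showing that Theorem 3(a) cannot be improved.

**Theorem 4.** Fix $\nu_1,\dots,\nu_m\ge2$. Consider any always correct algorithm, deterministic or randomized, that learns about the chains only by reading their vertex arrays. On some instance with $N=J$, $n_k=\nu_k$ and $a_0=0$, it reads at least $\sum_k\log_3\nu_k$ vertices in expectation.

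**Proof.** Choose each $z_k$ independently and uniformly from $\{1,\dots,\nu_k\}$, and set

$$a_{k,i}=\begin{cases}i-\nu_k-1,&i<z_k,\\ 0,&i=z_k,\\ i,&i>z_k,\end{cases}\qquad c_{k,i}=a_{k,i}^2 .$$

The abscissas increase and the points lie on a parabola, so all are chain vertices. The unique optimal solution has cost zero and uses vertex $z_k$ in set $k$.

Reading a given array position has at most three possible outcomes. With its random choices fixed, the algorithm is thus a ternary decision tree in which the $\prod_k\nu_k$ equally likely instances reach distinct leaves. By Kraft's inequality, their average depth is at least $\log_3\prod_k\nu_k$. Averaging over the random choices completes the proof. ∎

For sets of equal size $n/m\ge2$, the complexity after initialization is therefore $\Theta(m\log(n/m))$. Taking all $s_k=1$ in the same instances shows that Theorem 3(b) is also best possible in terms of upper limits $\Delta_k\le\nu_k-1$. We do not claim optimality for the term $h\log(2m/h)$ or for Corollary 2, nor for Corollary 3 when $q>1$.

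With two variables per set, Theorem 3 gives the known $O(m)$ bound for the ordinary LP knapsack, together with reoptimization in $O(1+h\log(2m/h))$ time. In the other direction, problems with a fixed number of knapsack rows can be solved in linear time [13, 18]. Whether they admit an analogue of Theorem 3 is left open, since the proof of Theorem 2 depends on the linear ordering of the cuts.
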